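\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{array,booktabs}
\usepackage{hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\title{On the Sublinear Convergence of Policy Mirror Descent\\ with Temporal Difference Evaluation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy mirror descent with temporal difference evaluation (TD-PMD) follows each policy update by a single Bellman update of the value estimate. Liu, Li and Wei proved that its last iterate converges at a dimension-free $O(1/T)$ rate, whatever the constant step size and the initialization. We derive their theorem from two linear recursions, one for the partial sums of the value errors and one for their consecutive differences. The proof is self-contained and takes less than a page. It uses no performance difference lemma, visitation measure, resolvent or potential function, and it does not reduce to a monotone run of the algorithm. It gives one bound for both the value estimate and the policy, which implies the two original bounds with their constants.
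\end{abstract}

\section{Introduction}
Reinforcement learning seeks decision rules that collect a large reward over time. The usual model is a Markov decision process (MDP) with states $\calS$, actions $\calA$, transition kernel $P$, reward $r$ and discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ in the simplex $\Delta(\calA)$, and is judged by its value
\[
V^\pi(s)=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\;\Big|\;s_0=s,\ \pi\Big].
\]
One wants to approach the optimal value $V^*=V^{\pi^*}$, where $\pi^*$ is an optimal policy.

Policy mirror descent (PMD) takes, at every state, a Bregman proximal step along the action values of the current policy. With exact action values, its error after $T$ iterations is $O(1/T)$ for every constant step size~\cite{Agarwal,Lan,Xiao}. TD-PMD (Algorithm~\ref{alg}) saves the cost of evaluating each policy. It keeps an estimate $V^k$ and applies the Bellman operator of each new policy to it once.

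\subsection{Motivation and contributions}
The main theorem of Liu, Li and Wei~\cite[Theorem~3.6]{LLW} says that the rate survives this saving. For every step size $\eta>0$ and every initialization $\{V^0,\pi_0\}$,
\begin{equation}\label{eq:LLW}
\|V^*-V^{\pi_T}\|_\infty\le\frac{B}{T+1},\qquad
\|V^*-V^T\|_\infty\le\frac{B}{T+1}+\gamma^T\kappa_0,
\end{equation}
where, in the notation of Section~\ref{sec:prelim},
\begin{equation}\label{eq:kappa}
B=\frac1{(1-\gamma)^2}+\frac{\|V^0\|_\infty+\kappa_0}{1-\gamma}+\frac{\|D^{\pi^*}_{\pi_0}\|_\infty}{\eta(1-\gamma)},\qquad
\kappa_0=\max\Big\{0,\ \max_s\frac{[V^0-\calT^{\pi_0}V^0](s)}{1-\gamma}\Big\}.
\end{equation}

Unlike the errors of PMD, the errors $V^*-V^k$ need be neither nonnegative nor decreasing. Most of the proof in~\cite{LLW} serves to restore these two properties. They are first established when $\calT^{\pi_0}V^0\ge V^0$, and a general run is then coupled to a second run that starts in this way. This suggests a question.
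\begin{quote}\it
Can \eqref{eq:LLW} be read directly from the errors of the given run, whatever their signs?
\end{quote}
It can, because of the following observation.
\begin{quote}\it
The partial sums of the errors and their consecutive differences each satisfy a one-sided linear recursion with factor $\gamma$. Together, the two recursions bound the last iterate.
\end{quote}

\paragraph{A short proof of the full theorem.}
Two choices account for the simplification. First, the last error is kept inside the partial sum, where earlier proofs split it off and estimate it. The sum then bounds itself by induction, with no information about signs (Lemma~\ref{lem:sum}). Second, $V^{\pi_T}$ is treated as a late iterate of the same run, reached by no longer updating the policy. One estimate then covers both outputs $V^T$ and $V^{\pi_T}$ (Lemma~\ref{lem:diff}). Adding the two lemmas proves \eqref{eq:LLW}, even without the term $\gamma^T\kappa_0$ (Theorem~\ref{thm:main}).

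\paragraph{Two by-products.}
A few more lines show that the effect of $\kappa_0$ fades geometrically, and that the theorem holds unchanged for $n$-step evaluation. Neither fact is used in the main proof.

\subsection{Related works}
\paragraph{Modified policy iteration.}
TD-PMD is an instance of the mirror descent modified policy iteration of Geist, Scherrer and Pietquin~\cite{Geist}, who bounded the average loss and asked about the last iterate. The one-step inequalities used below are known. Lemma~\ref{lem:three} is the three-point inequality of Chen and Teboulle~\cite{CT}, written with Bellman operators as in~\cite{Geist}. Applying it to $\pi^*$ and to $\pi_k$ is standard~\cite{Lan,Xiao,LLW}. Forms of \eqref{eq:onestep} and \eqref{eq:diffrec} appear in~\cite{Geist}, and the geometric decay of a one-sided Bellman residual is familiar from modified policy iteration~\cite{Scherrer}, \cite[Section~2.5]{Bertsekas}. Iterating $\calT^\pi$ to reach $V^\pi$ is the device of the classical policy improvement theorem. Contraction arguments for averaged iterates are used for related algorithms in~\cite{Kash,Vieillard}. Our contribution is the way these ingredients are combined.

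\paragraph{Last-iterate analyses of TD-PMD.}
Besides the three-point inequality, the proof in~\cite{LLW} passes through six intermediate statements: a performance difference lemma, an averaged error bound, a chain of monotonicity inequalities, the theorem for special initializations, the construction of a shift, and the coupling of the two runs.

Two later papers are close to ours. Jia and Lan~\cite[Section~3.1]{JL} analyze the same iteration, with a convex regularizer allowed, from one particular initialization. Their Lemma~2 is essentially our summed inequality \eqref{eq:sumrec} with the terms grouped differently. They multiply it by the resolvent $(I-\gamma P^{\pi^*})^{-1}$ and control the last error by a monotonicity lemma, which depends on their initialization. Chen, Li, Sun and Wei~\cite{CLSW} prove linear convergence for a regularized variant with coordinate-wise updates, and also give an unregularized corollary. They already avoid the second run. To do so, they add a decaying Bellman violation to the error to make it nonnegative, and place the corrected error in a potential function weighted by an auxiliary distribution. Both papers cover settings that we do not. Table~\ref{tab} compares the arguments.

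\begin{table}[ht]
\centering\small
\caption{Ingredients of the last-iterate analyses.}\label{tab}
\smallskip
\begin{tabular}{L{2.3cm}L{4.1cm}L{4.1cm}L{4.1cm}}
\toprule
 & \textbf{Accumulating errors} & \textbf{Securing their sign} & \textbf{From $V^T$ to $V^{\pi_T}$}\\
\midrule
Liu et al.~\cite{LLW} & performance difference lemma & monotonicity and a shifted second run & monotonicity and performance difference lemma\\ \addlinespace
Jia, Lan~\cite{JL} & resolvent & monotonicity (special initialization) & monotonicity\\ \addlinespace
Chen et al.~\cite{CLSW} (main theorem) & potential function and auxiliary distribution & Bellman violation added to the error & critic comparison lemma\\ \addlinespace
This paper & recursion \eqref{eq:sumrec} & not needed & recursion \eqref{eq:diffrec} covers both\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of this paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the two lemmas, the theorem and the by-products, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:useful} and~\ref{app:main} contain the entire proof of the theorem, and Appendix~\ref{app:more} proves the by-products. We do not revisit the results of~\cite{LLW} on adaptive step sizes, policy convergence or sampling.

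\section{Preliminary}\label{sec:prelim}
\paragraph{More about MDP.}
The sets $\calS$ and $\calA$ are finite, and $r(s,a)\in[0,1]$. Fix any optimal policy $\pi^*$, so that $0\le V^\pi\le V^*\le1/(1-\gamma)$ for all $\pi$~\cite{Puterman}. Inequalities between vectors are entrywise, and a scalar in such an inequality stands for a constant vector. The Bellman operator of $\pi$ is
\[
\calT^\pi V=r^\pi+\gamma P^\pi V,\qquad
r^\pi(s)=\sum_a\pi(a|s)r(s,a),\qquad P^\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a).
\]
Since $V^\pi=\sum_{t\ge0}(\gamma P^\pi)^tr^\pi$, we have $\calT^\pi V^\pi=V^\pi$ and $(\calT^\pi)^jV\to V^\pi$ for every $V$. Since $P^\pi$ is a stochastic matrix,
\begin{equation}\label{eq:stoch}
x\le c\quad\Longrightarrow\quad P^\pi x\le c\qquad(x\in\mathbb R^{|\calS|},\ c\in\mathbb R).
\end{equation}

\paragraph{Formal description of TD-PMD.}
Let $h$ be a convex function with Bregman divergence
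\[
D_h(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle\ge0,
\]
and let $D^\pi_{\pi'}$ be the vector with entries $D_h(\pi(\cdot|s),\pi'(\cdot|s))$. We assume only that Algorithm~\ref{alg} is well defined: the maxima are attained, and $h$ is differentiable at each $\pi_k(\cdot|s)$. This includes the setting of~\cite{LLW}, where $h$ is of Legendre type and the iterates lie in the relative interior of its domain. We may suppose that $D^{\pi^*}_{\pi_0}$ is finite, since otherwise there is nothing to prove. No relation between $V^0$ and $\pi_0$ is required.

\begin{algorithm}[ht]
\caption{TD-PMD with constant step size}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $V^0\in\mathbb R^{|\calS|}$, policy $\pi_0$, step size $\eta>0$.
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{(Policy improvement)} With $Q^k(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^k(s')$, choose for each $s$
\[
\pi_{k+1}(\cdot|s)\in\underset{p\in\Delta(\calA)}{\arg\max}\,\big\{\eta\langle p,Q^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\}.
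\]
\STATE \textbf{(TD evaluation)} Set $V^{k+1}=\calT^{\pi_{k+1}}V^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence of Exact TD-PMD}\label{sec:main}
Throughout this section, $\eta>0$ and $\{V^0,\pi_0\}$ are arbitrary, and $\kappa_0$ is given by \eqref{eq:kappa}. Put
\[
C=\|V^*-V^0\|_\infty+\frac{\|D^{\pi^*}_{\pi_0}\|_\infty}{\eta},\qquad
S_t=\sum_{k=0}^{t-1}(V^*-V^k).
\]

\subsection{Sublinear convergence}\label{sec:sublinear}
For any vector $U$, and in particular for the outputs $V^T$ and $V^{\pi_T}$,
\begin{equation}\label{eq:split}
(T+1)(V^*-U)=S_{T+1}+\sum_{k=0}^T(V^k-U).
\end{equation}
We bound each term on the right by a constant. For the first, comparing $\pi_{k+1}$ with $\pi^*$ gives the recursion $S_{t+1}\le\gamma P^{\pi^*}S_t+C$.

\begin{lemma}[Sums]\label{lem:sum}
For every $t\ge0$, we have $S_t\le C/(1-\gamma)$.
\end{lemma}

The proof is in Appendix~\ref{app:sum}. For the second term, comparing $\pi_{k+1}$ with $\pi_k$ shows that the largest one-step decrease of $V^k$ shrinks by a factor $\gamma$ per iteration. This stays true if the policy is held fixed from time $T$ on, and then the iterates tend to $V^{\pi_T}$.

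\begin{lemma}[Differences]\label{lem:diff}
For $0\le k\le T$ and $U\in\{V^T,V^{\pi_T}\}$, we have $V^k-U\le\gamma^k\kappa_0$.
\end{lemma}

The proof is in Appendix~\ref{app:diff}. Inserting the two lemmas into \eqref{eq:split} gives the theorem; see Appendix~\ref{app:thm}.

\begin{theorem}[Sublinear convergence]\label{thm:main}
For TD-PMD with any constant step size $\eta>0$, any initialization $\{V^0,\pi_0\}$ and any $T\ge0$,
\begin{equation}\label{eq:main}
\max\big\{\|V^*-V^{\pi_T}\|_\infty,\ \|V^*-V^T\|_\infty\big\}\le\frac{C+\kappa_0}{(1-\gamma)(T+1)}\le\frac B{T+1}.
\end{equation}
In particular, both inequalities in \eqref{eq:LLW} hold.
\end{theorem}

\begin{remark}
Neither lemma depends on the other. In~\textup{\cite{LLW,JL}}, the summed inequality is arranged so that $I-\gamma P^{\pi^*}$ acts on a single partial sum. This leaves the last error over, and its sign must then be known. In \eqref{eq:sumrec}, two consecutive partial sums appear and nothing is left over.
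\end{remark}

\subsection{Two by-products}\label{sec:more}
Starting the sums in \eqref{eq:split} at a later time reduces the effect of $\kappa_0$.

\begin{proposition}\label{prop:burn}
For $0\le m\le T$ and $U\in\{V^T,V^{\pi_T}\}$,
\[
\|V^*-U\|_\infty\le\frac{2C+\gamma^m\kappa_0}{(1-\gamma)(T+1-m)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:burn}. To see the gain, let $0\le V^0\le1/(1-\gamma)$. Then $\kappa_0\le(1-\gamma)^{-2}$, and $B$ can be of order $(1-\gamma)^{-3}$. The choice $m=\lceil\frac1{1-\gamma}\log\frac1{1-\gamma}\rceil$ makes $\gamma^m\le1-\gamma$, so for $T\ge2m$,
\[
\|V^*-U\|_\infty\le\frac1{T+1}\bigg(\frac6{(1-\gamma)^2}+\frac{4\|D^{\pi^*}_{\pi_0}\|_\infty}{\eta(1-\gamma)}\bigg).
\]

Because the proof of Lemma~\ref{lem:diff} allows steps at which the policy is held fixed, it also handles multi-step evaluation.

\begin{proposition}\label{prop:n}
For every $n\ge1$, the bound \eqref{eq:main} remains valid when the TD evaluation is replaced by $V^{k+1}=(\calT^{\pi_{k+1}})^nV^k$.
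\end{proposition}

The proof is in Appendix~\ref{app:n}.

\begin{remark}\label{rem:kappa}
An $n$-step extension is announced without proof in~\textup{\cite[Remark~3.4]{LLW}}. The policy bound printed there omits $\kappa_0$ from $B$. The example in Appendix~\ref{app:example} shows that this term cannot simply be deleted, already for $n=1$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
The last-iterate $O(1/T)$ rate of TD-PMD follows from one recursion for the sums of the errors and one for their differences, with all initializations treated alike. It would be interesting to know whether the same splitting gives sharp last-iterate bounds for constant step sizes when the Bellman updates are sampled.

\appendix

\section{A useful lemma}\label{app:useful}
\begin{lemma}[Three-point inequality~\cite{CT,Geist}]\label{lem:three}
For every policy $\pi$ with all $h(\pi(\cdot|s))$ finite,
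\[
\calT^\pi V^k-\calT^{\pi_{k+1}}V^k\le\big(D^\pi_{\pi_k}-D^\pi_{\pi_{k+1}}\big)/\eta.
\]
In particular, taking $\pi=\pi_k$ gives $\calT^{\pi_{k+1}}V^k\ge\calT^{\pi_k}V^k$.
\end{lemma}
\begin{proof}
Fix $s$, and let $p,x,y$ be the distributions of $\pi,\pi_k,\pi_{k+1}$ at $s$. The objective of the policy update is maximal at $y$, so its derivative there in the direction $p-y$ is nonpositive. That is,
\[
\eta\langle p-y,Q^k(s,\cdot)\rangle\le\langle\nabla h(y)-\nabla h(x),p-y\rangle=D_h(p,x)-D_h(p,y)-D_h(y,x).
\]
The left side equals $\eta[\calT^\pi V^k-\calT^{\pi_{k+1}}V^k](s)$, and $D_h(y,x)\ge0$.
\end{proof}

\section{Proofs for results in Section~\ref{sec:sublinear}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
Since $V^*-\calT^{\pi^*}V^k=\gamma P^{\pi^*}(V^*-V^k)$, Lemma~\ref{lem:three} with $\pi=\pi^*$ reads
\begin{equation}\label{eq:onestep}
V^*-V^{k+1}\le\gamma P^{\pi^*}(V^*-V^k)+\big(D^{\pi^*}_{\pi_k}-D^{\pi^*}_{\pi_{k+1}}\big)/\eta.
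\end{equation}
Sum over $0\le k<t$, add $V^*-V^0$ to both sides, and use $D^{\pi^*}_{\pi_t}\ge0$:
\begin{equation}\label{eq:sumrec}
S_{t+1}\le\gamma P^{\pi^*}S_t+C.
\end{equation}
As $S_0=0$, induction with \eqref{eq:stoch} gives $S_t\le C/(1-\gamma)$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}
The claim involves only the first $T$ iterations, so we may hold the policy fixed afterwards: for $j>T$, set $\pi_j=\pi_T$ and $V^j=\calT^{\pi_T}V^{j-1}$. Then $V^j\to V^{\pi_T}$. Moreover, $V^{j+1}\ge\calT^{\pi_j}V^j$ for all $j\ge0$, by Lemma~\ref{lem:three} if $j<T$ and with equality otherwise. Therefore $V^0-V^1\le(1-\gamma)\kappa_0$ and, for $j\ge1$,
\begin{equation}\label{eq:diffrec}
V^j-V^{j+1}\le\calT^{\pi_j}V^{j-1}-\calT^{\pi_j}V^j=\gamma P^{\pi_j}(V^{j-1}-V^j).
\end{equation}
Induction with \eqref{eq:stoch} gives $V^j-V^{j+1}\le(\gamma^j-\gamma^{j+1})\kappa_0$. Hence $V^k-V^l\le(\gamma^k-\gamma^l)\kappa_0\le\gamma^k\kappa_0$ for all $l\ge k$. Take $l=T$, or let $l\to\infty$. \qed

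\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Let $U\in\{V^T,V^{\pi_T}\}$. By \eqref{eq:split} and the two lemmas,
\[
(T+1)(V^*-U)\le\frac C{1-\gamma}+\sum_{k=0}^T\gamma^k\kappa_0\le\frac{C+\kappa_0}{1-\gamma}.
\]
In the other direction, Lemma~\ref{lem:diff} with $k=T$ gives $V^T-V^{\pi_T}\le\gamma^T\kappa_0$, so
\begin{equation}\label{eq:lower}
U-V^*\le U-V^{\pi_T}\le\gamma^T\kappa_0.
\end{equation}
Since $(T+1)\gamma^T\le\sum_{k=0}^T\gamma^k\le1/(1-\gamma)$, the first inequality in \eqref{eq:main} follows. The second holds because $\|V^*-V^0\|_\infty\le1/(1-\gamma)+\|V^0\|_\infty$. \qed

\section{Proofs for results in Section~\ref{sec:more}}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:burn}}\label{app:burn}
The Bellman optimality equation gives $\calT^\pi V^*\le V^*$ for all $\pi$, so $V^{k+1}-V^*\le\gamma P^{\pi_{k+1}}(V^k-V^*)$. Hence $V^k-V^*\le\gamma^kC$ and $-S_m\le C/(1-\gamma)$. By the two lemmas,
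\[
(T+1-m)(V^*-U)=S_{T+1}-S_m+\sum_{k=m}^T(V^k-U)\le\frac{2C+\gamma^m\kappa_0}{1-\gamma}.
\]
The other direction follows from \eqref{eq:lower} and $(T+1-m)\gamma^T\le\gamma^m/(1-\gamma)$. \qed

\subsection{Proof of Proposition~\ref{prop:n}}\label{app:n}
Lemma~\ref{lem:three} concerns only the policy update, so it still holds. List the single Bellman steps by setting $\sigma_j=\pi_{\min\{\lceil j/n\rceil,T\}}$, $W^0=V^0$ and $W^{j+1}=\calT^{\sigma_{j+1}}W^j$. Then $W^{nk}=V^k$ for $k\le T$, and $W^j\to V^{\pi_T}$. We have $W^{j+1}\ge\calT^{\sigma_j}W^j$, by Lemma~\ref{lem:three} if $j=nk$ with $k<T$ and with equality otherwise. As in Appendix~\ref{app:diff}, $W^i-W^l\le(\gamma^i-\gamma^l)\kappa_0$ for $l\ge i$. Thus, for $U\in\{V^T,V^{\pi_T}\}$,
\[
V^k-U\le\gamma^{nk}\kappa_0\quad(k\le T),\qquad
\calT^{\pi_{k+1}}V^k-V^{k+1}\le\gamma^{nk}(\gamma-\gamma^n)\kappa_0\quad(k<T).
\]
The second bound must be added to the right side of \eqref{eq:onestep}. So \eqref{eq:sumrec} holds for $t\le T$ with $C$ increased by $\frac{\gamma-\gamma^n}{1-\gamma^n}\kappa_0$, and \eqref{eq:split} gives
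\[
(T+1)(V^*-U)\le\frac1{1-\gamma}\Big(C+\frac{\gamma-\gamma^n}{1-\gamma^n}\kappa_0\Big)+\frac{\kappa_0}{1-\gamma^n}=\frac{C+\kappa_0}{1-\gamma}.
\]
Finally, \eqref{eq:lower} still holds because $\gamma^{nT}\le\gamma^T$. \qed

\subsection{Example for Remark~\ref{rem:kappa}}\label{app:example}
Let $\gamma=0.99$, $T=300$, $\eta=1$ and $h(p)=\frac12\|p\|_2^2$. The policy update is then the Euclidean projection of $\pi_k(\cdot|s)+Q^k(s,\cdot)$ onto the simplex. The states are $0,\dots,T$. Action $a$ has reward $1$ and moves from $s$ to $\max\{s-1,0\}$. Action $b$ does the same, except at state $T$, where it has reward $0$ and stays there. Let $\pi_0=\pi^*$ always choose $a$, so that $V^*=100$ and $D^{\pi^*}_{\pi_0}=0$. Let $V^0=100e_1$, where $e_s$ is the indicator vector of state $s$.

As long as $Q^k(T,a)\ge Q^k(T,b)$, the policy does not change. Induction therefore gives
\[
\pi_k=\pi_0,\qquad V^k=100(1-\gamma^k)+100\gamma^ke_{k+1}\qquad(0\le k\le T-1).
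\]
Now $Q^{T-1}(T,b)-Q^{T-1}(T,a)=100\gamma^T-1>2$, so $\pi_T(b|T)=1$ and $\|V^*-V^{\pi_T}\|_\infty=100$. With $\kappa_0$ deleted from $B$, the policy bound would be $20000/301<67$.

\end{document}
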